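# A Square-Root Law for the Number of Simplices of ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Fan, Lai and Wang measure a ReLU network by the number $M$ of simplices needed to cover its linear regions, and they express the cost of exchanging width and depth in terms of $M$. They estimate $M$ only from below. We ask how many simplices a region can cost when few neurons bound it. A $D$-dimensional polytope with $D+k$ facets has a standard triangulation with at most $k^D$ simplices. First, we prove that every such polytope is covered by $(Ck)^{D/2}$ simplices spanned by its vertices. This is optimal, up to the absolute constant $C$, for every $k\le D$. Then, we determine the worst case of $M$. For one hidden layer of $n$ neurons on a simplex, the largest value of $M^{1/D}$ has order $\sqrt n+n/\sqrt D$, uniformly in $n$ and $D$. Matching bounds also hold at every fixed depth when the width is at least $D$.

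## 1. Introduction

A ReLU network cuts its input domain into convex polytopes and is affine on each of them. The number of these regions is a standard measure of expressive power (Montúfar et al., 2014; Serra et al., 2018; Hanin and Rolnick, 2019), but it ignores their shapes. Fan, Lai and Wang (2020) proposed to count instead the simplices needed to cover all regions. They convert a given network into a wide one and a deep one, using one module per simplex, so the count $M$ governs the size of both.

Their lower bound for $M$ comes from a network whose regions are cubes. A $D$-cube needs at least $2^D D!/(D+1)^{(D+1)/2}$ simplices, which is $D^{D/2}$ up to an exponential factor. A network can, however, produce much less regular regions. The standard way to triangulate an arbitrary polytope with $D+k$ facets guarantees only $k^D$ simplices. This leaves two questions. Can an irregular region with $2D$ facets be much more expensive than a cube? And how does the cost grow with the number of neurons when there are fewer neurons than input variables?

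Our main contribution is a square-root law that answers both: the worst cost is $k^{D/2}$, up to an exponential factor in $D$, for all $k\le D$. We prove it for arbitrary polytopes and then apply it to networks. Table 1 summarizes the results. As in the definition of $M$, simplices may overlap. Our covers also carry integer weights that cancel the overlaps, so they express a network as a sum of affine functions supported on simplices.

**Table 1.** The $D$-th root of the worst-case number of simplices. The constants are absolute, except that in the last row they depend on $L$.

| Object | Standard triangulation | This paper |
|---|---|---|
| Polytope with $D+k$ facets, $k\le D$ | $O(k)$ | $\Theta(\sqrt k)$ |
| Network with $N\le D$ neurons on a simplex | $O(N)$ | $\Theta(\sqrt N)$ |
| One hidden layer with generic biases, average per region | $O(D)$ | $\Theta(\sqrt D)$ |
| $L$ hidden layers of width $n\ge D$ | $O(D\,(n/D)^L)$ | $\Theta(\sqrt D\,(n/D)^L)$ |

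Several lines of work are related. Fan et al. (2023) and Gaines and Bi (2026) study the shapes of linear regions, mainly through their numbers of facets. Calegari (2025) builds networks whose width is controlled by the size of a given triangulation. In discrete geometry, small covers and triangulations in high dimension have mostly been studied for particular polytopes. For the cube, see the lower bounds of Smith (2000), Bliss and Su (2005) and Glazyrin (2012), and the upper bound $O(0.816^D D!)$ of Orden and Santos (2003). For products of simplices, see Seacrest and Su (2018). We know of no published upper bound for general polytopes with $k\le D$ that improves on $k^D$ by more than an exponential factor.

The proof borrows four ideas:

- Grouping faces by their lowest vertex underlies the upper bound theorem (McMullen, 1970). The resulting probability formula is familiar from random sampling (Clarkson and Shor, 1989).
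- Passing from a labelling to a cover is the polytopal Sperner argument (De Loera, Peterson and Su, 2002).
- Our labels come from exponential clocks (Buchbinder, Naor and Schwartz, 2013).
- Bounding a count of simplices by the volume of a family of probability measures follows Gromov (1982) and Besson, Courtois and Gallot (1991).

The step that yields the dependence on $k$ is an integral inequality for partitions of the Boolean cube (Lemma 3).

## 2. The Square-Root Law for Polytopes

### 2.1 Preliminaries

Throughout, $D\ge2$ and $\sigma(x)=\max\{0,x\}$. The letter $C$ denotes an absolute constant that may change between occurrences. We write $f_0(P)$ for the number of vertices of a polytope $P$.

**Definition 1 (Covers).** A *cover* of a $D$-polytope $P$ is a finite family of $D$-simplices $S_j\subseteq P$ whose union is $P$. It is *additive* if there are integers $\alpha_j$ such that
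$$\sum_j\alpha_j\mathbf 1_{S_j}=\mathbf 1_P\quad\text{almost everywhere}.\tag{1}$$
Let $\kappa(P)$ and $\kappa^+(P)$ be the least sizes of a cover and of an additive cover.

Clearly $\kappa\le\kappa^+$. We prove all upper bounds for $\kappa^+$ and all lower bounds for $\kappa$. Simplices in $P$ that satisfy (1) automatically cover $P$, because their union is closed and dense in $P$.

**Definition 2 (Spread).** A $D$-polytope is *simple* if each vertex lies on exactly $D$ facets. Let $I(v)$ be the set of facets through the vertex $v$. The *spread* of a simple polytope is
$$s(P)=\max_{v,w}|I(w)\setminus I(v)|.$$

If $P$ has $D+k$ facets, then $1\le s(P)\le\min\{k,D\}$.

**Lemma 1.** *Suppose that $D$-polytopes $P_\nu$ converge in the Hausdorff metric to a $D$-polytope $P$, and that each has an additive cover of size at most $r$. Then so does $P$. Its simplices are limits of simplices of the given covers along a subsequence.*

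*Proof.* Condition (1) is a system of equations with coefficients in $\{0,1\}$, right-hand sides $1$, and at most $r$ unknowns. Only finitely many such systems exist, so the weights can be chosen bounded in terms of $r$. Pass to a subsequence on which the number of simplices and the weights are constant and all vertices converge. The indicator functions then converge almost everywhere, so (1) holds in the limit. Discard the degenerate limit simplices. ∎

### 2.2 Motivating Example

The *pulling triangulation* chooses a vertex, recursively triangulates the facets that miss it, and takes cones. If $P$ has $D+k$ facets, a $j$-dimensional face has at most $j+k$ facets, and the chosen vertex lies on at least $j$ of them. This gives at most $k^D$ simplices. For a simple polytope it also gives at most $D!f_0(P)$, the number of complete flags.

For $1\le k\le D$, split the coordinates into groups $G_1,\dots,G_k$ of sizes $d_j\in\{\lfloor D/k\rfloor,\lceil D/k\rceil\}$, and put
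$$\Pi_{D,k}=\Big\{x\ge0:\ \sum_{i\in G_j}x_i\le1\text{ for }j=1,\dots,k\Big\}.$$
This product of simplices has $D+k$ facets, and $\Pi_{D,D}$ is the unit cube. Its pulling triangulations have $D!/\prod_jd_j!$ simplices, which is $k^D$ up to an exponential factor. The classical volume argument forces only the square root of this number.

**Proposition 1.** $\kappa(\Pi_{D,k})\ge(\sqrt k/11)^D$.

*Proof.* The volume of $\Pi_{D,k}$ is $1/\prod_jd_j!\ge(k/(2D))^D$. Each of its points satisfies $\|(1,x)\|^2\le k+1$. By Hadamard's inequality, an inscribed simplex has volume at most
$$(k+1)^{(D+1)/2}/D!\le(2\sqrt k)^D(e/D)^D.$$
The ratio of the two bounds is $(\sqrt k/(4e))^D$. ∎

### 2.3 Covering a Polytope with Few Facets

No polytope with the same number of facets is substantially more expensive than this lower bound.

**Theorem 1 (Simple Polytopes).** *A simple $D$-polytope $P$ of spread $s$ has an additive cover by at most*
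$$f_0(P)\,(76\sqrt s)^D$$
*simplices spanned by vertices of $P$.*

**Theorem 2 (Square-Root Law).** *For every $k\ge1$, a $D$-polytope with at most $D+k$ facets has an additive cover by at most $(Ck)^{D/2}$ simplices spanned by its vertices. For $k\le D$, the maxima over these polytopes satisfy*
$$(\sqrt k/11)^D\le\max\kappa(P)\le\max\kappa^+(P)\le(304\sqrt k)^D.$$

Theorem 1 is proved in Appendix A. The idea is to attach to each point of $P$ a probability distribution on the vertices of the smallest face containing it. We multiply the probability of each vertex by a random factor, the same at all points, and record which vertices can be tied for the largest value. A degree argument shows that the tied sets span a cover. Their expected number is bounded by an integral, which is small when the spread is small.

*Proof of Theorem 2.* Move the facet hyperplanes of $P$ outward by generic amounts tending to zero. This gives simple polytopes $P_\nu\to P$ with at most $D+k$ facets. Apply Theorem 1 to them, and then Lemma 1. Along a subsequence, each vertex used solves a fixed set of $D$ independent facet equations, so its limit is a vertex of $P$.

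If $k\le D$, then $s(P_\nu)\le k$ and $f_0(P_\nu)\le\binom{D+k}{D}\le4^D$, which gives the bound $(304\sqrt k)^D$. The lower bound is Proposition 1.

If $k>D$, we use $s(P_\nu)\le D$. By the upper bound theorem (McMullen, 1970), a $D$-polytope with $m$ facets has at most $2\binom m{\lfloor D/2\rfloor}$ vertices. The cover therefore has at most
$$\frac{2(2k)^{\lfloor D/2\rfloor}}{\lfloor D/2\rfloor!}\,(76\sqrt D)^D\le C^Dk^{\lfloor D/2\rfloor}$$
simplices. ∎

**Remark 1.** Moving along an edge exchanges one facet. Hence $s$ in Theorem 1 may also be replaced by the diameter of the graph of $P$.

**Remark 2.** For any probability measure on a polytope with $D+k$ facets, Theorem 2 gives a simplex on its vertices of mass at least $(Ck)^{-D/2}$. For $k\le D$, the uniform measure on $\Pi_{D,k}$ shows that this is optimal up to $C$.

## 3. The Square-Root Law Extended to ReLU Networks

### 3.1 Preliminaries

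The input domain $\Omega$ is either the cube $[0,1]^D$ or the simplex $\Delta=\{x\ge0:\sum_ix_i\le1\}$. Both are simple and have at most $3^D$ nonempty faces. A hidden neuron *fires* when its preactivation is positive. The *regions* of a network are the closures of the full-dimensional sets on which the firing pattern is constant.

**Definition 3.** For a network $h$, let $R(h)$ be its number of regions, and put
$$M(h)=\sum_P\kappa(P),\qquad M^+(h)=\sum_P\kappa^+(P),$$
where $P$ runs over the regions.

Thus $M$ is the measure of Fan, Lai and Wang (2020), and $R\le M\le M^+$.

Freezing a firing pattern $c$ makes each preactivation an affine function $z_i^c$. Let $P_c$ be the set of $x\in\Omega$ with $z_i^c(x)\ge0$ for the firing neurons and $z_i^c(x)\le0$ for the others. On $P_c$, these functions are the true preactivations. We use the following form of a standard genericity argument (compare Hanin and Rolnick, 2019).

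**Lemma 2.** *Fix the weights. For all bias vectors outside finitely many hyperplanes, the constraints that are tight at any point of any $P_c$ have linearly independent gradients. For these generic biases, every nonempty $P_c$ is a simple $D$-polytope, and each point lies in at most $2^D$ of them.*

*Proof.* The gradients of the $z_i^c$ do not depend on the biases. Their constant terms are obtained from the biases by a unit triangular matrix. Take a set of constraints with dependent gradients, and fix one dependence. If it involves only facets of $\Omega$, these constraints have no common zero in $\Omega$, since $\Omega$ is simple. Otherwise a common zero forces a nontrivial affine equation on the biases. Exclude these finitely many equations.

Independence makes each nonempty $P_c$ full-dimensional and simple. It also shows that at most $D$ preactivations vanish at a point. Only at these neurons can the patterns of the polytopes through that point differ. ∎

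### 3.2 Motivating Example

For $1\le N\le D$, split the coordinates into $N$ groups as in Section 2.2, and use the neurons
$$\sigma\Big(\frac1N-\sum_{i\in G_j}x_i\Big),\qquad j=1,\dots,N,$$
on $\Delta$. The region in which all of them fire is $\frac1N\Pi_{D,N}$. By Proposition 1,
$$M\ge(\sqrt N/11)^D.\tag{2}$$

For width $n\ge D$, we use the folding construction of Montúfar et al. (2014), as Fan, Lai and Wang do. Put $w=\lfloor n/D\rfloor$. Let $\zeta$ interpolate linearly the alternating values $0,1,0,\dots$ at $0,1/w,\dots,1$, and let it be constant on $[1,\infty)$. On $[0,\infty)$ it is a constant plus a linear combination of the neurons $\sigma(j/w-t)$, $1\le j\le w$.

Apply $\zeta$ to each coordinate $L$ times, starting from $x_i$ on the cube or from $Dx_i$ on $\Delta$. The resulting network has $L$ hidden layers of width at most $n$, and $w^{DL}$ of its regions are cubes. Hence
$$M\ge(\sqrt D/11)^D\lfloor n/D\rfloor^{DL}.\tag{3}$$

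### 3.3 The Largest Number of Simplices

Both examples are extremal, up to the constants.

**Theorem 3 (ReLU Networks).**

*(a) A network on $\Delta$ with $1\le N\le D$ hidden neurons, of any depth, satisfies $M^+\le(CN)^{D/2}$.*

*(b) Let $n\ge D$. A network on $\Omega$ with $L$ hidden layers of width at most $n$ satisfies*
$$M^+\le(456\sqrt D)^D\,(2en/D)^{DL}.$$

*(c) A network on $\Omega$ with one hidden layer and generic biases satisfies $M^+\le(456\sqrt D)^DR$.*

Parts (a) and (b) match (2) and (3). Part (c) is matched on the cube by every network whose hyperplanes are perpendicular to coordinate axes, because all its regions are boxes.

*Proof.* (a) There are at most $2^N\le2^D$ regions, each with at most $D+N+1$ facets. Apply Theorem 2.

For (b) and (c), first let the biases be generic. Let $V$ be the number of points that are vertices of regions. Theorem 1 and Lemma 2 give
$$M^+\le(76\sqrt D)^D\sum_Pf_0(P)\le(152\sqrt D)^DV.\tag{4}$$

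(c) Choose a linear functional that takes distinct values at these $V$ points. Suppose that a vertex $x$ lies in the relative interior of a $g$-dimensional face $G$ of $\Omega$. Exactly $g$ neuron hyperplanes pass through $x$, and near $x$ they divide $G$ into $2^g$ orthants. The functional increases along every edge of one of these orthants. Thus $x$ is the unique lowest point of $P\cap G$ for some region $P$. The pair $(G,P)$ determines $x$, so $V\le3^DR$.

(b) A family of $n$ affine functions on $\mathbb R^D$ has at most
$$\sum_{i\le D}2^i\binom ni\le(2en/D)^D$$
sign vectors in $\{-,0,+\}^n$. Indeed, adding one function at a time shows that the largest count satisfies $a(n,D)\le a(n-1,D)+2a(n-1,D-1)$.

Once the signs in the earlier layers are fixed, the preactivations in the next layer are affine. So the network has at most $(2en/D)^{DL}$ sign vectors. A vertex is determined by its sign vector and the smallest face of $\Omega$ containing it, since these specify $D$ independent equations. Hence $V\le3^D(2en/D)^{DL}$, and (4) applies.

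For arbitrary biases, take generic biases that converge to them. Pass to a subsequence on which the same patterns occur and each polytope $P_c$ converges. The full-dimensional limits cover $\Omega$ and have disjoint interiors. On each limit, every preactivation of the given network is affine and does not change sign, so the firing pattern is constant on its interior. These limits therefore subdivide the regions of the given network. Apply Lemma 1 to each of them and add the identities (1). ∎

**Corollary 1.** *Among networks with one hidden layer of $n\ge1$ neurons,*
$$\max M^{1/D}\asymp\sqrt n+\frac n{\sqrt D}\ \text{ on }\Delta,\qquad\max M^{1/D}\asymp\sqrt D+\frac n{\sqrt D}\ \text{ on the cube},$$
*with absolute constants.*

*Proof.* Combine Theorem 3 with (2) and (3). On the cube with $n<D$, use part (b) with width $D$ and the inequality $M\ge\kappa([0,1]^D)$. ∎

**Remark 3.** Additive covers of the regions give $h=\sum_j\alpha_jh\mathbf 1_{S_j}$ almost everywhere, with $M^+$ terms. Each term is affine on a simplex and zero outside it. The wide transform of Fan, Lai and Wang takes just such a sum as its input, so Theorem 3 bounds the number of modules it needs.

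## 4. Discussions

**Simplices versus Regions.** Theorem 3(c) describes how far the two measures can differ for a shallow network with generic biases. Their ratio is bounded independently of the width, and its worst case is $D^{D/2}$ up to an exponential factor. Having few facets does not make a region cheap in high dimension, as Proposition 1 shows. For $k\le D$, however, an irregular shape adds at most another exponential factor.

**Overlap.** We have not proved the square-root law for simplices with disjoint interiors, and the weights in (1) may be negative. The deep transform of Fan, Lai and Wang uses disjointness, so Remark 3 does not apply to it as written. Whether every polytope with $D+k$ facets has a dissection into $(Ck)^{D/2}$ simplices remains open.

**Many Facets.** For a single polytope with $k$ much larger than $D$, our proof gives $C^Dk^{\lfloor D/2\rfloor}$ simplices. The power of $k$ is necessary, because duals of cyclic polytopes have on the order of $k^{\lfloor D/2\rfloor}$ vertices for fixed $D$. We do not claim that the factor $C^D$ is optimal in this range. This does not affect the matching bounds for networks.

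## 5. Conclusion

Every $D$-polytope with $D+k$ facets is covered by $(Ck)^{D/2}$ simplices on its own vertices, and products of simplices show that this is optimal for $k\le D$. The law supplies upper bounds for the simplex count of ReLU networks. These match the lower bounds, up to an exponential factor in $D$, for networks with at most $D$ neurons on a simplex and for networks of fixed depth and width at least $D$.

## Appendix A. Proof of Theorem 1

**Sketch of proof.** Lemma 3 bounds an integral attached to a partition of $\{0,1\}^D$ into subcubes. The lowest vertices of the faces of a simple polytope give one such partition for each vertex. From these partitions we build a random simplicial complex on the vertices. The complex always contains an additive cover, and the integrals bound its expected size.

A subcube $\gamma\subseteq\{0,1\}^D$ fixes the coordinates in a set $A_\gamma$ to $1$ and those in a disjoint set $Z_\gamma$ to $0$. Given a partition of $\{0,1\}^D$ into subcubes and $y\in(0,1)^D$, the numbers
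$$\mu_y(\gamma)=\prod_{i\in A_\gamma}y_i\prod_{i\in Z_\gamma}(1-y_i)$$
form a probability distribution on the parts. Let $q_i(y)$ be the probability that coordinate $i$ is fixed. Differentiating $\sum_\gamma\mu_y(\gamma)=1$ with respect to $y_i$ gives
$$\mu_y\{i\in A_\gamma\}=y_iq_i,\qquad\mu_y\{i\in Z_\gamma\}=(1-y_i)q_i.\tag{5}$$
Consequently,
$$\sum_\gamma\frac{(\partial_i\mu_y(\gamma))^2}{\mu_y(\gamma)}=\frac{q_i}{y_i}+\frac{q_i}{1-y_i}=\frac{q_i}{y_i(1-y_i)}.\tag{6}$$

**Lemma 3.** *If $1\le s\le D$ and $|A_\gamma|\le s$ for every part, then*
$$\int_{(0,1)^D}\prod_{i=1}^D\sqrt{\frac{q_i(y)}{y_i(1-y_i)}}\,dy\le(24\pi)^D\Big(\frac sD\Big)^{D/2}.$$

*Proof.* Put $T=\lceil D/s\rceil$, so that $D/s\le T\le2D/s$. For a sequence of parts $\gamma_1,\dots,\gamma_T$, let $\tau_i$ be the first $t$ for which $\gamma_t$ fixes coordinate $i$. Put $\tau_i=T+1$ if there is no such $t$. Write $\mathbb E_y$ for expectation when the parts are drawn independently from $\mu_y$.

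**Step 1.** We claim that any probability densities $f_1,\dots,f_{T+1}$ on $(0,1)$ satisfy
$$\int_{(0,1)^D}\mathbb E_y\prod_if_{\tau_i}(y_i)\,dy\le2^D.\tag{7}$$

Consider an experiment that generates $y$ gradually. At the start, no coordinate has a value. In round $t=1,\dots,T$, let $y^{(t)}$ consist of the values assigned so far, with $1/2$ in the other coordinates. Draw $\gamma_t$ from $\mu_{y^{(t)}}$. Give each unassigned coordinate that $\gamma_t$ fixes an independent value with density $f_t$. After the last round, assign the remaining coordinates independently with density $f_{T+1}$.

The joint density of $(\gamma_1,\dots,\gamma_T,y)$ is
$$\prod_{t=1}^T\mu_{y^{(t)}}(\gamma_t)\prod_if_{\tau_i}(y_i),$$
and it has total mass one. The products defining $\mu_y(\gamma_t)$ and $\mu_{y^{(t)}}(\gamma_t)$ differ only in the coordinates with $\tau_i=t$. In those coordinates, the first has a factor at most $1$ and the second has the factor $1/2$. Each coordinate is newly assigned in at most one round, so
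$$\prod_t\mu_y(\gamma_t)\le2^D\prod_t\mu_{y^{(t)}}(\gamma_t).$$
This proves (7).

**Step 2.** Put $a_t=T/t$ for $t\le T$ and $a_{T+1}=0$, and choose
$$f_t(u)=\frac{\sqrt{1+a_t}}{\pi\sqrt{u(1-u)}\,(1+a_tu)}.$$
The substitution $u=\sin^2\omega$ shows that these are probability densities.

Fix $y$. We may assume that all $q_i>0$, since otherwise the integrand of the lemma vanishes. Extend the independent sequence of parts indefinitely, and let $\theta_i$ be the first time at which coordinate $i$ is fixed. Then $\theta_i$ is geometric with mean $1/q_i$, and
$$a_{\tau_i}\le T/\theta_i\le1+a_{\tau_i}.$$
Jensen's inequality gives
$$\mathbb E_y\log(1+a_{\tau_i})\ge\log T-\log\mathbb E_y\theta_i=\log(Tq_i).\tag{8}$$

We also have
$$1+a_{\tau_i}y_i\le(1+Ty_iq_i)\Big(1+\frac1{q_i\theta_i}\Big).$$
A union bound gives $\Pr(q_i\theta_i\le u)\le u$, so $q_i\theta_i$ stochastically dominates a uniform variable on $(0,1)$. Since $\int_0^1\log(1+1/u)\,du=\log4$, it follows that
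$$\mathbb E_y\log(1+a_{\tau_i}y_i)\le\log(1+Ty_iq_i)+\log4.\tag{9}$$

By (5), $\sum_iy_iq_i$ is the expected size of $A_\gamma$, which is at most $s$. The arithmetic–geometric mean inequality gives
$$\prod_i(1+Ty_iq_i)\le(1+Ts/D)^D\le3^D.$$
Combining this with (8), (9) and Jensen's inequality, we obtain
$$\mathbb E_y\prod_if_{\tau_i}(y_i)\ge\exp\Big(\sum_i\mathbb E_y\log f_{\tau_i}(y_i)\Big)\ge\frac{T^{D/2}}{(12\pi)^D}\prod_i\sqrt{\frac{q_i}{y_i(1-y_i)}}.$$
This step needs no independence among the $\tau_i$. Integrate, and use (7) and $T\ge D/s$. ∎

*Proof of Theorem 1.* Let the facets of $P$ be $F_i=P\cap\{\ell_i=0\}$ for $1\le i\le m$, where $\ell_i$ is affine and nonnegative on $P$. We regard each $I(v)$ as a subset of $\{1,\dots,m\}$.

**Step 1. Distributions on the vertices.** Choose a linear functional with distinct values at the vertices. For $i\in I(v)$, exactly one edge at $v$ leaves $F_i$. Let $Z(v)$ be the set of those $i$ for which the functional decreases along this edge.

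If $X\subseteq I(w)$ for some vertex $w$, then $P\cap\bigcap_{i\in X}F_i$ is a nonempty face. A vertex $v$ is its lowest point exactly when $v$ belongs to the face and no edge of the face descends from $v$. This means that
$$Z(v)\subseteq X\subseteq I(v).\tag{10}$$
Thus each such $X$ satisfies (10) for exactly one $v$.

Define
$$K_w=\{y\in[0,1]^m:y_i=1\text{ for }i\notin I(w)\},\qquad K=\bigcup_wK_w.$$
Each $K_w$ is a $D$-dimensional face of $[0,1]^m$. For $y\in K$, put each $i$ into $X$ independently with probability $1-y_i$. Then (10) has probability
$$\mu_y(v)=\prod_{i\notin I(v)}y_i\prod_{i\in Z(v)}(1-y_i).$$
Hence $\sum_v\mu_y(v)=1$ on $K$. Moreover,
$$y_i=0\ \text{ and }\ \mu_y(v)>0\quad\Longrightarrow\quad v\in F_i.\tag{11}$$

Fix $w$, and encode a set $X\subseteq I(w)$ by the Boolean vector whose zeros are $X$. By (10), the vertices with $Z(v)\subseteq I(w)$ index a partition of $\{0,1\}^{I(w)}$ into subcubes. The part of $v$ fixes $|I(w)\setminus I(v)|\le s$ coordinates to $1$, and its probability is $\mu_y(v)$. All other vertices have probability zero on $K_w$. So Lemma 3 applies on every $K_w$.

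**Step 2. The tied sets give an additive cover.** Fix positive numbers $E_v$, and put
$$r_v(y)=\mu_y(v)/E_v,\qquad r(y)=\max_vr_v(y)>0.$$
Let $\mathcal W$ consist of the sets $S$ of vertices for which some $y\in K$ satisfies $r_v(y)=r(y)$ for all $v\in S$. This is an abstract simplicial complex. Let $\mathcal W_\partial$ be its subcomplex of sets contained in a facet of $P$.

If $S\notin\mathcal W$, compactness gives $\max_y\min_{v\in S}r_v(y)/r(y)<1$. Choose $\beta\in(0,1)$ larger than all these finitely many numbers. Then the barycentric coordinates
$$\chi_v(y)=\frac{\sigma(r_v(y)-\beta r(y))}{\sum_u\sigma(r_u(y)-\beta r(y))}$$
define a continuous map $\chi:K\to|\mathcal W|$.

For small $\varepsilon>0$ and every $x\in P$, the facets with $\ell_i(x)<\varepsilon$ have a common vertex, again by compactness. So $\varphi_i(x)=\min\{1,\ell_i(x)/\varepsilon\}$ defines a continuous map $\varphi:P\to K$. Finally, let $p:|\mathcal W|\to P$ send each abstract vertex to the corresponding vertex of $P$ and be affine on simplices.

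By (11), we have maps of pairs
$$(P,\partial P)\xrightarrow{\ \chi\circ\varphi\ }(|\mathcal W|,|\mathcal W_\partial|)\xrightarrow{\ p\ }(P,\partial P),$$
and their composition sends each facet into itself. The straight-line homotopy joins this composition to the identity through maps of pairs. It therefore fixes the fundamental class $[P]\in H_D(P,\partial P;\mathbb Z)$.

Represent $(\chi\circ\varphi)_*[P]$ by a relative simplicial cycle $\sum_S\alpha_S[S]$, where $S\in\mathcal W$ and $|S|=D+1$. Orient each affinely independent $S$ positively in $\mathbb R^D$. Let $x$ be an interior point of $P$ outside the affine hull of every set of at most $D$ vertices. In $H_D(P,P\setminus\{x\};\mathbb Z)\cong\mathbb Z$, the image of $[S]$ is $1$ if $x\in\operatorname{conv}S$ and $0$ otherwise. The image of $[P]$ is $1$. Hence
$$\sum_S\alpha_S\mathbf 1_{\operatorname{conv}S}(x)=1.$$
Thus the affinely independent $(D+1)$-sets of $\mathcal W$ span an additive cover.

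**Step 3. Counting the tied sets.** Now let the $E_v$ be independent exponential variables with mean one. Fix a set $S$ of $D+1$ vertices. If $y$ witnesses $S\in\mathcal W$, then $t=1/r(y)$ satisfies
$$E_v=t\mu_y(v)\quad(v\in S),\qquad E_u\ge t\mu_y(u)\quad(u\notin S).\tag{12}$$

Consider the polynomial map $\Phi_S(t,y)=(t\mu_y(v))_{v\in S}$. When $y$ ranges over a face of $K$ of dimension less than $D$, its image is a null set in $\mathbb R^{D+1}$. So we need only count witnesses in the relative interiors of the cubes $K_w$.

On such a cube, the absolute Jacobian of $\Phi_S$ is $t^DJ_S(y)$, where
$$J_S(y)=\big|\det\big(\mu_y(v),\nabla\mu_y(v)\big)_{v\in S}\big|$$
and the gradient is taken in the $D$ free coordinates.

Condition on $(E_v)_{v\in S}$. By Sard's theorem, this vector almost surely has at most countably many preimages $(t,y)$. For each preimage, the inequalities in (12) hold with probability $\exp(-t\sum_{u\notin S}\mu_y(u))$. The density of $(E_v)_{v\in S}$ at $\Phi_S(t,y)$ is $\exp(-t\sum_{v\in S}\mu_y(v))$. These two factors multiply to $e^{-t}$. A union bound over the preimages and the area formula give
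$$\Pr(S\in\mathcal W)\le\sum_w\int_{K_w}\int_0^\infty t^De^{-t}J_S(y)\,dt\,dy=D!\sum_w\int_{K_w}J_S(y)\,dy.\tag{13}$$

Fix $y$ in the relative interior of $K_w$, and omit the vertices whose probability vanishes identically there. For the others, put
$$b_v=\mu_y(v)^{-1/2}\big(\mu_y(v),\nabla\mu_y(v)\big)\in\mathbb R^{D+1}.$$
The Cauchy–Schwarz inequality and the Cauchy–Binet formula yield
$$\sum_SJ_S(y)\le\Big(\sum_S\prod_{v\in S}\mu_y(v)\Big)^{1/2}\det\Big(\sum_vb_vb_v^\top\Big)^{1/2}.$$
The sum in the first factor is at most $1/(D+1)!$, because $\mu_y$ is a probability distribution. By (6), the positive semidefinite matrix in the second factor has diagonal entries $1$ and $q_i/(y_i(1-y_i))$ for $i\in I(w)$. Its determinant is at most their product.

Summing (13) over $S$ and applying Lemma 3, we get
$$\mathbb E\,\#\{S\in\mathcal W:|S|=D+1\}\le f_0(P)\,\frac{D!}{\sqrt{(D+1)!}}\,(24\pi)^D\Big(\frac sD\Big)^{D/2}\le f_0(P)\,(76\sqrt s)^D.$$
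Some choice of the $E_v$ gives a count no larger than this expectation. Step 2 turns that choice into the required cover. ∎
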